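# A parallel floating-point lower bound for the box-constrained Weber problem, attained by the projected Weiszfeld algorithm on well-spread instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Weber problem asks for a point of $\mathbb R^n$ with the least weighted sum of distances to $m$ given vertices. When the point must lie in a box, Pilotta and Torres proposed to alternate Weiszfeld's step with the projection onto the box. We study whether any other scheme can avoid this long chain of steps.

We consider parallel floating-point algorithms that perform in each round $N$ arbitrary algebraic operations of degree at most $N$, with $N$ binary digits, and that branch on signs but do not inspect digits. For $n$ large, $N\ge n$ and $\varepsilon\ge2^{-\sqrt n}$, we prove that accuracy $\varepsilon$ requires at least $c\log(1/\varepsilon)/\log N-2$ rounds, where $c>0$ is an absolute constant. This holds even for well-spread instances, whose vertices are at comparable distances from the box and have no dominant direction. On these instances, for $N\ge n^2$ polynomial in $n$ and $\varepsilon$ below a fixed negative power of $N$, the projected Weiszfeld algorithm attains the bound up to a constant factor. If the active bounds are known, $O(\log\log(1/\varepsilon))$ rounds suffice. We also prove that deciding whether a bound is active, with a promised gap, requires $\Omega(n/\log N)$ rounds and is P-complete in the Turing model.

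**Keywords:** Weber problem - box constraints - Weiszfeld algorithm - parallel complexity - lower bounds

## 1 Introduction.

Consider distinct and non-collinear points $a_1,\dots,a_m\in\mathbb R^n$, the vertices, with positive weights $w_1,\dots,w_m$. The Weber function is

$$f(x)=\sum_{j=1}^m w_j\|x-a_j\|. \tag{1}$$

Given a box $[l,u]=\{x: l_i\le x_i\le u_i,\ i=1,\dots,n\}$, the box-constrained Weber problem is to find

$$x^*=\operatorname{argmin}\ f(x)\quad\text{s.t.}\quad x\in[l,u]. \tag{2}$$

Strict convexity of $f$ makes $x^*$ unique.

The problem without restrictions goes back to Fermat, and Weber turned it into a model for locating a facility. Its classical method, due to Weiszfeld [1] and analysed by Kuhn [2] (see [3] for the history), iterates the function

$$T(x)=\frac1{S(x)}\sum_{j=1}^m\frac{w_ja_j}{\|x-a_j\|}=x-\frac{\nabla f(x)}{S(x)},\qquad S(x)=\sum_{j=1}^m\frac{w_j}{\|x-a_j\|}. \tag{3}$$

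For problem (2), Pilotta and Torres [4] introduced the iteration

$$x^{(k+1)}=\tilde T(x^{(k)}),\qquad \tilde T=P\circ T, \tag{4}$$

where $P$ is the projection onto the box. They proved that, away from the vertices, it decreases $f$ and its fixed points are the solutions of (2). Closed convex sets are treated in [5] and Hilbert spaces in [6].

An example in [4] shows that $x^*$ need not be the projection of the unrestricted solution, so one projection is not enough. This raises the question of how many successive steps are really needed. One may hope for very few, because Newton-type methods converge quadratically for sums of norms [7] and superlinearly under bounds [8]. These results are local, and they take effect once the active restrictions have been found. Global bounds are given by the ellipsoid method [9], by interior-point methods [10] and, without restrictions, by the $O(mn\log^3(m/\varepsilon))$ algorithm of [11]. All these bounds grow at least like $\log(1/\varepsilon)$.

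The known negative results do not answer the question. Bajaj [12] showed that the Weber point cannot in general be written with radicals, which does not limit approximation. Oracle bounds such as [13] hide the objective function, whereas here all data are known. Linear programming is P-hard [14], but its objective and its feasible sets are unlike those of (2). In exact arithmetic, the methods of Montaña and Pardo [15] and Mulmuley [16] give parallel lower bounds of order $\sqrt{\log M}$ when the answer changes $M$ times in a low-dimensional family of data. The square root appears because degrees grow exponentially with time.

In this paper we prove that, in high dimension and in floating-point arithmetic, the chain of steps in (4) cannot be shortened by more than a constant factor on the class of well-spread instances (Definition 2.1). A competing algorithm may use $N$ operations per round and $N$ digits, and one round may solve a linear system or compute eigenvalues (Definition 2.2). Our results are the following, for $n$ large.

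- For $N\ge n$ and $\varepsilon\ge2^{-\sqrt n}$, accuracy $\varepsilon$ requires at least $c\log(1/\varepsilon)/\log N-2$ rounds (Theorem 4.1). No complexity hypothesis is used. The hard instances have unit weights and fixed vertices in $\{-1,0,1\}^n$, and only the position of a cube varies.
- On well-spread instances, (4) reaches this accuracy in $O(1+\log(1/\varepsilon)/\log n)$ rounds with $N=n^2$ (Theorem 4.2). With the active bounds given, $O(\log\log(1/\varepsilon))$ rounds suffice (Theorem 4.4). Thus not knowing the active bounds can cost exponentially more rounds.
- Deciding whether one bound is active, with a promised gap, requires $\Omega(n/\log N)$ rounds (Theorem 4.5). For algorithms that may inspect digits, the gap problem is P-complete (Theorem 4.7).

The upper bounds follow from standard arguments. The lower bounds rest on two facts. The first is that the fixed-point equation $x=\tilde T(x)$ can evaluate any layered network of sums and positive parts. The second is that rounding errors hide the growth of degrees, so that $M$ changes of the answer force about $\log M/\log N$ rounds instead of $\sqrt{\log M}$.

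Several ingredients have precedents. Networks are simulated by symmetric systems with weak feedback in [17], and circuits by box-constrained quadratic programs in [18]. Iterated sawtooth functions are used by Telgarsky [19], and exponentially long solution paths are known for the Lasso [20]. Counting the pieces of a family of data is the method of [15, 16]. Our subdivision near complex singularities is in the spirit of Yomdin [21]. Sequential lower bounds for approximate computations appear in [22]. To our knowledge, the two facts above are new.

Section 2 introduces the instances and the model of computation. Section 3 contains the auxiliary results, and Section 4 the theorems. Section 5 gives a small example, and Section 6 the conclusions.

## 2 Some definitions.

We write $W=\sum_jw_j$, $\bar a=W^{-1}\sum_jw_ja_j$ and $s_+=\max\{s,0\}$. Logarithms are in base 2. As in [4], $L(x)$, $U(x)$ and $I(x)$ are the sets of indices $k$ for which $T(x)_k$ is below $l_k$, above $u_k$ and in $[l_k,u_k]$, respectively.

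**Definition 2.1** *An instance of (2) with $n\ge64$ and $m\le n^2$ is* well spread *if:*

*(a) $\|a_j\|\le2$ and $1\le\|x-a_j\|\le2$ for every $j$ and every $x\in[l,u]$;*

*(b) $W^{-1}\sum_jw_j\langle h,a_j-\bar a\rangle^2\le n^{-1/2}\|h\|^2$ for every $h\in\mathbb R^n$.*

By (a), no vertex lies in the box. Hence, by (3), a point of the box solves (2) if and only if it is fixed by $\tilde T$ (see also [4, Theorem 4.5]).

Next we describe the algorithms to which the lower bound applies.

**Definition 2.2** *An* operation of degree $N$ *on a real vector $y$ is given by a real polynomial $Q(y,z)$ of total degree at most $N$ and an integer $k\ge1$. Its* exact result *is the $k$-th smallest of the distinct real roots of $Q(y,\cdot)$. The result is $0$ if there are fewer than $k$ such roots or if $Q(y,\cdot)\equiv0$.*

*An* algorithm of size $N$ *keeps a list of real numbers, initially the data. In each* round *it applies at most $N$ operations of degree $N$ to the list, multiplies each exact result by its own factor $1+\delta$, and appends the results. The rounding errors $\delta$ are independent and uniform on $[-2^{-N},2^{-N}]$.*

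*The output is either a yes/no answer or a choice of $n$ entries of the list. The operations, the decision to stop and the output may depend in any measurable way on $n$, $m$, the required accuracy, a random seed and the signs of earlier results. The algorithm* solves a task in $D$ rounds *if, on every admissible instance, it stops within $D$ rounds and is right with probability at least $2/3$.*

Long sums, products, quotients, square roots, determinants, components of the solution of a linear system and real eigenvalues are single operations, as long as the degree is at most $N$. Comparisons are exact, since rounding preserves signs.

An algorithm that is correct for all rounding errors, as in the standard model of floating-point arithmetic [23], is also correct for random errors. Using random errors therefore strengthens the lower bounds. Our upper bounds hold for all errors with $|\delta|\le2^{-N}$. The model does not allow reading digits or exploiting a particular rounding rule.

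**Remark 2.3** *On a well-spread instance, an algorithm of size $N\ge n^2$ performs one iteration of (4) in three rounds. The result is feasible and its error is at most $10\cdot2^{-N}$.*

*Proof.* The first round computes $s_j=w_j/\|x-a_j\|$, the larger root of $z^2\|x-a_j\|^2-w_j^2$. The second computes the coordinates of $\sum s_ja_j/\sum s_j$. The third compares them with $l$ and $u$, which selects the entries of the new iterate. The errors of the first round move the average by

$$\frac{\sum_js_j\delta_j(a_j-T(x))}{\sum_js_j(1+\delta_j)},$$

a vector of norm at most $8\cdot2^{-N}$. Those of the second add at most $2\cdot2^{-N}$, and $P$ is nonexpansive. ■

The hard instances are built from networks.

**Definition 2.4** *A* network *of depth $K\ge1$ and width $\omega$ consists of disjoint layers $V_0,\dots,V_K$, each with at most $\omega$ units, and coefficients $\sigma_{ik}\in\{-1,0,1\}$ for $i\in V_r$, $k\in V_{r-1}$. An* input *is a vector $\xi\in[1/4,1]^{V_0}$. An* $\eta$-run *on $\xi$ is a sequence of vectors $y^r\in\mathbb R^{V_r}$ with $y^0=\xi$ and*

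$$y^r_i=\Big(\sum_{k\in V_{r-1}}\sigma_{ik}y^{r-1}_k+\epsilon_i\Big)_+,\qquad|\epsilon_i|\le\eta\|y^{r-1}\|_\infty,\qquad r=1,\dots,K. \tag{5}$$

*The sum in (5) is called the* argument *of unit $i$.*

**Definition 2.5** *Let a network, an input $\xi$ and an integer $n\ge1000K\omega^2$ be given. Identify the units with distinct coordinates of $\mathbb R^n$. Join $i$ and $k$ by an edge of sign $\sigma_{ki}=\sigma_{ik}$ whenever $\sigma_{ik}\ne0$, and join the unused coordinates in a path whose edges have sign $+1$. The* associated instance *has:*

*(a) two vertices $\pm(e_i+\sigma_{ik}e_k)$ of weight $1$ for each edge $ik$, where the $e_i$ are the canonical vectors;*

*(b) the bounds $l_i=\xi_i/n$ for $i\in V_0$, $l_i=0$ otherwise, and $u_i=l_i+1/n$ for all $i$.*

The vertices do not depend on $\xi$. By symmetry, the unrestricted solution is the origin. Every box in (b) is a cube contained in $C=[0,2/n]^n$.

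**Remark 2.6** *The associated instance has $n\le m\le3n$. It is well spread, and remains so if its box is replaced by $C$.*

*Proof.* The network has at most $n/500$ units and $n/1000$ edges, which gives the bounds on $m$. The vertices have norm $\sqrt2$, and $\|x\|\le2/\sqrt n$ on $C$. This gives (a). Finally, $\bar a=0$ and each coordinate meets at most $2\omega$ edges, so

$$\frac1m\sum_j\langle h,a_j\rangle^2=\frac2m\sum_{\text{edges }ik}(h_i+\sigma_{ik}h_k)^2\le\frac{8\omega}n\|h\|^2\le n^{-1/2}\|h\|^2.\quad■$$

## 3 Properties.

We first show that $T$ is a strong contraction on well-spread instances, and that accuracy in location and accuracy in cost are equivalent up to squaring.

**Proposition 3.1** *For a well-spread instance:*

*(a) $T$ is Lipschitz on the box with constant $n^{-1/6}\le1/2$;*

*(b) every $x\in[l,u]$ satisfies $\frac1{32}\|x-x^*\|^2\le\dfrac{f(x)-f(x^*)}{f(x^*)}\le\|x-x^*\|$.*

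*Proof.* Let $r_j=\|x-a_j\|$ and $p_j=w_j/(r_jS(x))$. Then $\sum p_j=1$ and $p_j\le2w_j/W$. Differentiating (3) we get

$$T'(x)h=\sum_jp_j\,\frac{\langle a_j-x,h\rangle}{r_j^2}\,(a_j-T(x)). \tag{6}$$

Let $g,h$ be unit vectors. Since $r_j\ge1$ and $T(x)=\sum p_ja_j$,

$$\langle g,T'(x)h\rangle^2\le\sum_jp_j\langle g,a_j-T(x)\rangle^2\le\sum_jp_j\langle g,a_j-\bar a\rangle^2\le2n^{-1/2}\le n^{-1/3}.$$

This proves (a).

For (b), note that $W\le f(x^*)\le2W$ and that $f$ is $W$-Lipschitz, which gives the upper estimate. The inequalities $\|y-a_j\|\le(\|y-a_j\|^2+r_j^2)/(2r_j)$ give

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12S(x)\|y-x\|^2.$$

The right-hand side is minimized on the box at $\tilde T(x)$. Its strong convexity yields $f(x)-f(x^*)\ge\frac12S(x)\|x-\tilde T(x)\|^2$. We conclude using $S(x)\ge W/2$ and, by (a), $\|x-\tilde T(x)\|\ge\frac12\|x-x^*\|$. ■

The next result shows that the solution of (2) evaluates a network. The values in deep layers are exponentially small, so an additive Taylor estimate for $T$ would be useless. Pairing opposite vertices makes the effect of the nonlinearity multiplicative.

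**Proposition 3.2** *Let $x^*=x^*(\xi)$ solve the associated instance.*

*(a) The numbers $y^r_i=n\,m^rx^*_i$, $i\in V_r$, form an $\eta$-run on $\xi$ with $\eta=40\omega^2/n$.*

*(b) $\|x^*(\xi)-x^*(\xi')\|\le\|\xi-\xi'\|_\infty$ for any two inputs.*

*Proof.* Let $x\in C$. For an edge $ik$, put $a=e_i+\sigma_{ik}e_k$ and $r_\pm=\|x\pm a\|$. Then

$$\frac1{r_-}-\frac1{r_+}=\frac{4\langle a,x\rangle}{r_+r_-(r_++r_-)}.$$

Summing over the edges we obtain the exact formula

$$T(x)_i=\sum_{k\sim i}c_{ik}(x)\,(x_i+\sigma_{ik}x_k),\qquad c_{ik}(x)=\frac4{r_+r_-(r_++r_-)S(x)}, \tag{7}$$

where $k\sim i$ means that $ik$ is an edge.

We have $r_\pm^2=2+\|x\|^2\pm2\langle a,x\rangle\in[2-8/n,\,2+12/n]$. Thus every distance from $x$ to a vertex lies between $\sqrt2(1-3/n)$ and $\sqrt2(1+3/n)$. As $n\ge1000$, it follows that

$$|m\,c_{ik}(x)-1|\le13/n,\qquad 0<c_{ik}(x)\le2/m. \tag{8}$$

In particular, $|T(x)_i|\le16\omega/(mn)<1/(4n)$. The equation $x^*=P(T(x^*))$ therefore gives $x^*_i=\xi_i/n$ for $i\in V_0$, and $x^*_i=(T(x^*)_i)_+$ for all other $i$.

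Let $X_r=\max_{i\in V_r}x^*_i$ and $X_{K+1}=0$. By (7) and (8),

$$X_r\le\frac{2\omega}m\,(X_{r-1}+2X_r+X_{r+1}),\qquad r=1,\dots,K.$$

If $X_{r+1}\le X_r$, this implies $X_r\le(4\omega/m)X_{r-1}\le X_{r-1}$. By downward induction these inequalities hold for all $r\ge1$.

For $i\in V_r$, formulas (7) and (8) now give

$$\Big|m\,T(x^*)_i-\sum_{k\in V_{r-1}}\sigma_{ik}x^*_k\Big|\le\frac{13\omega}nX_{r-1}+6\omega X_r\le\frac{37\omega^2}nX_{r-1}.$$

Multiplying by $n\,m^{r-1}$ proves (a).

For (b), the projections of one point onto the two translated cubes differ by at most $\|l-l'\|$. Moreover, $T$ is $\frac12$-Lipschitz on $C$ by Remark 2.6 and Proposition 3.1. Hence

$$\|x^*(\xi)-x^*(\xi')\|\le2\|l-l'\|\le\frac{2\sqrt\omega}n\|\xi-\xi'\|_\infty\le\|\xi-\xi'\|_\infty.\quad■$$

We apply this to a network that folds an interval many times. As the cube slides along a segment, one bound is activated and released exponentially often.

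**Proposition 3.3** *Let $q$ be a positive multiple of $4$, $J\ge1$ and $n\ge10^5q^5J$. Put*

$$M=(q/2)^J,\qquad\gamma=(3n)^{-2J-2}.$$

*There are associated instances, depending affinely on $t\in[1/4,3/4]$ and having the same vertices, an index $k$ with $l_k=0$, and rational numbers $t_0<\dots<t_M$ with $O(\log(1/\gamma))$ digits, such that $x^*_k(t_i)$ is alternately equal to $0$ and at least $\gamma$. Moreover, $t_{i+1}-t_i\ge\gamma$.*

*Proof.* We use a network of depth $2J+1$ and width $2q$. Each even layer has units $z_1,\dots,z_q,h_1,\dots,h_q$. The input is $z_i=t$, $h_i=1$. Each odd layer except the last has units $g$, $v_0$, and $v_j,v_j'$ for $1\le j<q$. The last layer has one unit, whose coordinate is $k$. The arguments are:

| Unit | Argument |
|---|---|
| $g$ | $h_1$ |
| $v_j$, $v_j'$ | $z_1+\dots+z_q-h_1-\dots-h_j$ |
| $h_i$ | $g$ |
| $z_i$ | $v_0+\sum_{j=1}^{q-1}(-1)^j(v_j+v_j')$ |
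| $k$ | $z_1+z_2-h_1$ |

Without errors, two layers transform $z\ge0$ into $\Lambda(z)_+$, where

$$\Lambda(z)=qz+2\sum_{j=1}^{q-1}(-1)^j(qz-j)_+.$$

For $0\le j\le q$, the value $\Lambda(j/q)$ is $0$ if $j$ is even and $1$ if $j$ is odd. Also, $\Lambda\le1$ on $[0,\infty)$.

Consider the run given by Proposition 3.2, for which $\eta=160q^2/n$. Put $\theta=6q\eta$, so that $4q^2J\theta\le1/10$. Let $\zeta_s(t)$ be the value of $z_1$ in layer $2s$. We claim that in this layer

$$|h_i-1|\le s\theta,\qquad|z_i-z_1|\le\theta,\qquad\text{and, if }s\ge1,\quad|\zeta_s-\Lambda(\zeta_{s-1})_+|\le1/10. \tag{9}$$

This is clear for $s=0$. Suppose that it holds for some $s<J$. The values in layer $2s$ are then at most $2$. So the errors in layer $2s+1$ are at most $2\eta$, its values are at most $3q$, and the errors in layer $2s+2$ are at most $\theta/2$. This gives the first two inequalities for $s+1$. Each of $v_j,v_j'$ differs from $(q\zeta_s-j)_+$ by at most $q\theta+qs\theta+2\eta\le2qJ\theta$. Hence

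$$|\zeta_{s+1}-\Lambda(\zeta_s)_+|\le(2q-1)\,2qJ\theta+\theta/2\le1/10,$$

and (9) is proved.

Each $\zeta_s$ is continuous, by Proposition 3.2(b). Suppose that $\zeta_s$ is alternately at most $1/4$ and at least $3/4$ at $M_s+1$ increasing points. For $s=0$ this holds with $M_0=1$. Between two consecutive points, $\zeta_s$ takes the values $j/q$, $q/4\le j\le3q/4$, in increasing or in decreasing order. By (9), at those places $\zeta_{s+1}$ is alternately at most $1/10$ and at least $9/10$. The last value of $j$ in one interval equals the first in the next, and we keep only one of these two places. Thus we may take $M_{s+1}=M_sq/2$.

We have obtained $M+1$ points where $\zeta_J$ is alternately at most $1/10$ and at least $9/10$. By (9), the last unit has value $0$ when $\zeta_J\le1/5$, and value at least $1/2$ when $\zeta_J\ge4/5$. In the latter case $x_k^*\ge1/(2n\,m^{2J+1})\ge\gamma$. By Proposition 3.2(b), the points are at least $\gamma$ apart.

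Finally, move each point by at most $\gamma/4$ to a rational number of $[1/4,3/4]$ with $O(\log(1/\gamma))$ digits. This preserves their order and changes $\zeta_J$ by at most $n\,m^{2J}\gamma/4<1/10$, so all the conclusions remain valid. ■

The rest of this section concerns algorithms and makes no use of the Weber problem. Let $N\ge1000$ and $d=2N^3$. Let $\Theta\subset[0,1]$ be a finite set whose points are at least $2^{-N^2}$ apart. A *block* is a set of consecutive points of $\Theta$.

**Lemma 3.4** *Let $Z\subset\mathbb C$ be finite and nonempty, and let $\kappa\ge1$. Then $\Theta$ can be divided into at most $7\kappa N^2\,\#Z$ blocks, each contained in an interval $[c,c+r]$ with $r=\operatorname{dist}(c,Z)/\kappa$.*

*Proof.* Let $c$ be the least point not yet covered, form the block $\Theta\cap[c,c+r]$, and repeat. Assign each starting point $c$ to a nearest point $z\in Z$.

Fix $z$, and let $b$ be the point of $[0,1]$ nearest to it. Two starting points $c<c'$ assigned to $z$ satisfy $c'-c>|c-b|/\kappa$. So, for $i=0,\dots,N^2-1$, at most $2(\kappa+1)$ of them have $2^{-i-1}<|c-b|\le2^{-i}$. At most three have $|c-b|\le2^{-N^2}$. The total for $z$ is at most $7\kappa N^2$. ■

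The following lemma is the key step. After a subdivision into polynomially many blocks, the results of a round agree, to far below the rounding level, with polynomials obeying the same degree bound as its inputs.

**Lemma 3.5** *Let $y(t)$ be a vector of real polynomials of degree at most $d$, and let at most $N$ operations of degree $N$ be given. Then $\Theta$ can be divided into at most $N^{13}$ blocks with the following property. On each block, the exact result $g(t)$ of each operation on $y(t)$ has constant sign (possibly zero), and there is a real polynomial $\pi$ of degree at most $d$ with*

$$|\pi(t)-g(t)|\le2^{-3N}|g(t)|. \tag{10}$$

*Proof.* For an operation $(Q,k)$, write

$$R(t,z)=Q(y(t),z)=\sum_{i=0}^NR_i(t)z^i,\qquad\deg R_i\le Nd.$$

If $R$ does not depend on $z$, the result is always $0$. Otherwise, let $\tilde R$ be the square-free part of $R$. The resultant of $\tilde R$ and $\partial_z\tilde R$ with respect to $z$ is a nonzero polynomial in $t$ of degree at most $(2N-1)Nd$.

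Let $Z$ consist of the complex zeros of these resultants and of all the nonzero $R_i$, for all the operations. Add an arbitrary point if this set is empty. Then $\#Z\le3N^3d$. Lemma 3.4 with $\kappa=4Nd$ gives at most $84N^6d^2\le N^{13}$ blocks.

On a block with one point, a constant $\pi$ suffices. For any other block, $r>0$. Let $\Omega$ be the closed complex disc with centre $c$ and radius $2r$, and fix an operation whose $R$ depends on $z$.

The resultant has no zero near $\Omega$. So the distinct roots of $R(t,\cdot)$ are given there by holomorphic functions that never meet. If one of them is real at a real point, it coincides with its reflection and is real on the whole real diameter. Hence the number and the order of the real roots are constant on this diameter. The result is therefore either identically zero, in which case we take $\pi=0$, or one of these functions, say $g$.

If $g$ vanishes somewhere in $\Omega$, so does $R_0$, and then $R_0\equiv0$. In that case $0$ is one of the root functions, and $g\equiv0$. We may thus assume that $g$ has no zero in $\Omega$. In particular, its sign on the block is constant.

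Each nonzero $R_i$ has at most $Nd$ zeros, all at distance at least $4Ndr$ from $c$. Factoring it we get

$$\tfrac12\le|R_i(t)/R_i(c)|\le2,\qquad t\in\Omega.$$

In the identity $\sum_iR_i(t)g(t)^i=0$, the two terms of largest modulus are nonzero and their moduli differ by a factor of at most $N$. Consequently, for each $t\in\Omega$ there are $i<j$ with $R_i,R_j\not\equiv0$ and

$$\Big|\log|g(t)|-\frac1{j-i}\log\Big|\frac{R_i(c)}{R_j(c)}\Big|\,\Big|\le\log(4N).$$

The image of $\Omega$ under $\log|g|$ is connected, and it is covered by at most $N^2$ intervals of length $2\log(4N)$. Its length is therefore at most $N^3$, a bound that does not involve $d$.

Let $\pi$ be the Taylor polynomial of $g$ at $c$ of degree $d$. Its coefficients are real. For $|t-c|\le r$, Cauchy's estimates give

$$|\pi(t)-g(t)|\le2^{-d}\max_\Omega|g|\le2^{N^3-d}|g(t)|\le2^{-3N}|g(t)|.\quad■$$

**Proposition 3.6** *Suppose that the data of a yes/no problem depend affinely on $t$, and that the correct answer alternates along $\Theta=\{t_0<\dots<t_M\}$. If an algorithm of size $N$ solves the problem on $\Theta$ in $D\le N$ rounds, then*

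$$N^{13D}\ge M/4. \tag{11}$$

*Proof.* Draw the seed and all the rounding errors, and use the same ones for every $t\in\Theta$. We define a modified computation together with a division of $\Theta$ into blocks. On each block, the signs seen so far will be constant, and the list will consist of polynomials in $t$ of degree at most $d$. At the start there is one block.

On a given block the algorithm chooses the same operations for all $t$. We subdivide the block by Lemma 3.5, and store $\pi(t)(1+\delta)$ in place of $g(t)(1+\delta)$. By (10), the two numbers have the same sign, so both properties are preserved.

After $D$ rounds there are at most $N^{13D}$ blocks, and the answer is constant on each. A constant answer is right on at most $(b+1)/2$ points of a block with $b$ points. Hence the modified computation is right on a fraction of $\Theta$ that is at most

$$\frac12+\frac{N^{13D}}{2(M+1)}. \tag{12}$$

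Now fix $t$ and condition on the seed and on the errors of the earlier rounds. This determines $g(t)$ and $\pi(t)$ for each operation of the current round. If $g(t)=0$, then $\pi(t)=0$. Otherwise, after division by $g(t)$, the variables $g(t)(1+\delta)$ and $\pi(t)(1+\delta)$ are uniform on two intervals. The first has length $2^{1-N}$, and corresponding endpoints differ by at most $2^{1-3N}$. Their total variation distance is therefore at most $2^{2-2N}$.

Coupling round by round, we can make the true and the modified computations agree except with probability $ND\,2^{2-2N}\le2^{-N}$. Averaging over $t$, we see that (12) is at least $2/3-2^{-N}$, which gives (11). ■

## 4 Main results.

In this section $n_0$ is a sufficiently large absolute constant. To *reach accuracy $\varepsilon$* means to output a point $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$. By Proposition 3.1(b), the results also hold, with other constants, for feasible points whose relative error in cost is at most $\varepsilon$.

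**Theorem 4.1** *Let $n\ge n_0$, $N\ge n$ and $2^{-\sqrt n}\le\varepsilon<1$. If an algorithm of size $N$ reaches accuracy $\varepsilon$ in $D$ rounds on the well-spread instances of dimension $n$, then*

$$D\ge\frac{\log(1/\varepsilon)}{700\log N}-2. \tag{13}$$

*The bound already holds for one fixed set of at most $3n$ vertices in $\{-1,0,1\}^n$, depending only on $n$ and $\varepsilon$, with unit weights, and for the translates of one cube along a segment.*

*Proof.* Let $q$ be the largest multiple of $4$ not exceeding $n^{1/11}$. For $n\ge n_0$ we have $q/2\ge n^{1/12}$ and $10^5q^5\sqrt n\le n$. Let $J$ be the largest integer with $\gamma=(3n)^{-2J-2}\ge3\varepsilon$. Then

$$\frac{\log(1/\varepsilon)}{4\log n}-3\le J\le\sqrt n.$$

If $J<1$, the right-hand side of (13) is negative. If $D\ge N$, (13) is also trivial. In the remaining case we take the instances of Proposition 3.3.

Comparing $\hat x_k$ with $\gamma/2$ decides whether $x_k^*=0$, at the price of one more round. The points $t_i$ are at least $\gamma\ge2^{-N^2}$ apart, so Proposition 3.6 gives

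$$13(D+1)\log N\ge J\log(q/2)-2\ge\frac{\log(1/\varepsilon)}{48}-\frac{\log n}4-2.$$

This implies (13). ■

The projected Weiszfeld algorithm gives a matching upper bound.

**Theorem 4.2** *Let $N\ge n^2$. On a well-spread instance, $k$ iterations of (4) from $x^{(0)}=l$ take $3k$ rounds and produce a feasible point $\hat x$ with*

$$\|\hat x-x^*\|\le4n^{-k/6}+20\cdot2^{-N}. \tag{14}$$

*In particular, $\lceil6\log(8/\varepsilon)/\log n\rceil$ iterations reach any accuracy $\varepsilon\in[2^{-\sqrt n},1)$.*

*Proof.* The box has diameter at most $4$. By Proposition 3.1(a) and Remark 2.3, the errors satisfy $E_{k+1}\le n^{-1/6}E_k+10\cdot2^{-N}$. Summing the geometric series gives (14). ■

The two theorems together determine the complexity of the class.

**Corollary 4.3** *Let $a\ge2$ be an integer, $N=n^a$, $n\ge n_0$ and $2^{-\sqrt n}\le\varepsilon\le N^{-2800}$. The least number $D^*$ of rounds in which an algorithm of size $N$ reaches accuracy $\varepsilon$ on the well-spread instances of dimension $n$ satisfies*

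$$\frac1{1400\,a}\,\frac{\log(1/\varepsilon)}{\log n}\le D^*\le19\,\frac{\log(1/\varepsilon)}{\log n}.$$

*The upper bound is achieved by the projected Weiszfeld algorithm.*

The next theorem shows that the difficulty lies in finding the index sets of [4] at the solution.

**Theorem 4.4** *Let $n\ge n_0$, $N\ge n^2$ and $2^{-\sqrt n}\le\varepsilon\le1/4$. If $L(x^*)$, $U(x^*)$ and $I(x^*)$ are given, an algorithm of size $N$ reaches accuracy $\varepsilon$ on well-spread instances in $O(\log\log(1/\varepsilon))$ rounds. This applies in particular when the unrestricted solution is known to lie in the box.*

*Proof.* Let $I=I(x^*)$, and let $F$ be the face of the box on which the other coordinates take their optimal values. The function $G(x)=(x-T(x))_I$ on $F$ vanishes at $x^*$. By Proposition 3.1(a), $\|G'(x)^{-1}\|\le2$.

Since $\|x-a_j\|\ge1$, $\|a_j\|\le2$ and $S\ge W/2$, the second derivative of (3) is bounded on the box by an absolute constant $B\ge1$. So a Newton step for $G$, followed by the projection onto $F$, turns an error $E$ into an error of at most $BE^2$.

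By (3) and (6), the entries of $G$ and $G'$ can be computed in a bounded number of rounds with absolute errors $O(2^{-N})$. Cramer's rule solves the linear system in one more round. Hence $E_{k+1}\le BE_k^2+O(n2^{-N})$.

A bounded number of iterations of (4), followed by the projection onto $F$, gives $E_0\le1/(4B)$. By induction, $E_k\le\max\{2^{-2^k}/(2B),\,O(n2^{-N})\}$. The second term is below $\varepsilon$ for $n\ge n_0$. ■

For $\varepsilon=2^{-\sqrt n}$ and $N=n^2$, the problem takes $O(\log n)$ rounds when the index sets are given, and $\Theta(\sqrt n/\log n)$ rounds when they are not. At higher accuracy, a single bound can require an almost linear number of rounds.

**Theorem 4.5** *Let $n\ge n_0$ and $N\ge n$. Consider well-spread instances with a given index $k$ such that either $x^*_k=l_k$ or $x^*_k\ge l_k+n^{-n}$. An algorithm of size $N$ needs at least $cn/\log N$ rounds to decide which case holds, where $c>0$ is an absolute constant. If $N\ge n^2$, iteration (4) decides it in $O(n)$ rounds.*

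*Proof.* Apply Proposition 3.3 with $q=4$ and $J=\lfloor n/(10^5\cdot4^5)\rfloor$. Then $M=2^J$ and $\gamma\ge n^{-n}\ge2^{-N^2}$. By Proposition 3.6, either $D>N$ or $D\ge(J-2)/(13\log N)$. The upper bound follows from (14). ■

Active-set methods fix some coordinates and solve an unrestricted problem in the others. The lower bounds persist even if these subproblems are solved to $N$ digits in a single round.

**Remark 4.6** *For an associated instance and $A\subset\{1,\dots,n\}$, let $X(v)$ minimize $f$ subject only to $x_A=v$. On $[0,2/n]^A$, each coordinate of $X$ is within $2^{-N}$ of a polynomial in $v$ of degree at most $N$. It is therefore available as one operation.*

*Proof.* Formula (7) extends holomorphically to the complex polydisc $\|x\|_\infty<8/n$, with $\sum_i(x_i-(a_j)_i)^2$ in place of $\|x-a_j\|^2$. These sums are within $96/n<1/10$ of $2$, so $|c_{ik}|\le2/m$ and $\|T\|_\infty\le1/n$.

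By Cauchy's estimate, $T$ is $\frac14$-Lipschitz in the maximum norm for $\|x\|_\infty\le4/n$. Iterating it on the coordinates outside $A$ therefore converges uniformly for $\|v\|_\infty<4/n$ to a holomorphic function bounded by $1$. For real $v$ the limit is a stationary point of the restricted convex function, so it equals $X(v)$. On the polydisc of half the radius, its Taylor polynomial of degree $N$ has error at most $2^{-N}$. ■

Finally, we consider algorithms that may work with the digits of the data.

**Theorem 4.7** *The following promise problem is P-complete under logarithmic-space reductions: given a rational well-spread instance, an index $k$ and a rational $\gamma\in(0,1)$ such that $x^*_k=l_k$ or $x^*_k\ge l_k+\gamma$, decide which case holds. It remains P-hard for unit weights, vertices in $\{-1,0,1\}^n$ and bounds in $\{0,1/n,2/n\}$.*

*Thus, unless $\mathrm P=\mathrm{NC}$, problem (2) cannot be solved to a prescribed number of digits in polylogarithmic time with polynomially many processors.*

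*Proof.* By (14), $O(\log(2/\gamma))$ iterations of (4) with $n^2+O(\log(2/\gamma))$ digits decide the problem. So it is solvable in polynomial time.

For hardness we use layered circuits in which each gate is the NOR of a set of gates of the previous layer, the NOR of the empty set being true. Evaluating these circuits is P-hard by the tableau construction of [24]. Indeed, if every bit is kept together with its negation, each row of the tableau is obtained from the previous one by two layers, because a conjunctive normal form is a NOR of NORs. Two initial layers produce the constants of the first row.

Given such a circuit of depth $K$, build a network with a unit $h$ in every layer. The input consists of $h=1$ alone, and the argument of each later $h$ is the previous one. For each gate $g$ add two units $g'$ and $g''$, both with argument

$$h-\sum_{b\text{ input of }g}(b'+b'').$$

Take $n=1000K\omega^2$. The run of Proposition 3.2 has $\eta=1/(25K)$.

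We claim that in layer $r$ the unit $h$ and the units of true gates are within $2\eta r\le0.08$ of $1$, while the units of false gates are exactly $0$. Assume this for layer $r-1$. Then the errors in layer $r$ are at most $2\eta$. The argument of $h$, and that of a true gate, equals the previous value of $h$. The argument of a false gate is at most $1.08-2\cdot0.92$, and it remains negative after the error is added. This proves the claim.

Let $k$ be a unit of the output gate. Then $x_k^*=0=l_k$ if the output is false, and $x^*_k\ge(3n)^{-K-1}$ if it is true. The associated instance and $\gamma=2^{-(K+1)\lceil\log(3n)\rceil}$ can be written in logarithmic space. ■

## 5 An example.

The lower bounds are asymptotic and concern all algorithms in the model, so we report no numerical experiments. The mechanism can be checked by hand in $\mathbb R^3$.

Take the vertices $\pm(1,0,1)$ and $\pm(0,-1,1)$ with unit weights, and the box $\{s\}\times\{t\}\times[0,1]$ with $s,t\ge0$. The unrestricted solution is the origin, and its projection is $x=(s,t,0)$. With $R=2+s^2+t^2$,

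$$S(x)\,T(x)_3=\varphi(s)-\varphi(t),\qquad\varphi(v)=\frac1{\sqrt{R-2v}}-\frac1{\sqrt{R+2v}}.$$

Since $\varphi$ is increasing, the projected point solves (2) exactly when $s\le t$. Otherwise $x^*_3>0$. The third bound therefore compares the first two coordinates. The instances of Section 3 feed the outcome of each such comparison into the next ones.

## 6 Conclusions.

Pilotta and Torres observed that the box-constrained Weber problem is not solved by projecting the unrestricted solution. We have measured how many successive steps it does need. On well-spread instances in high dimension, and in the range of accuracies of Corollary 4.3, the best parallel floating-point algorithm of polynomial size takes $\Theta(\log(1/\varepsilon)/\log n)$ rounds, and their iteration achieves this order. Linear systems, eigenvalues, randomization and subproblems with fixed coordinates can save only a constant factor. In the Turing model, deciding whether a bound is active, with a promised gap, is P-complete.

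The lower bounds apply to every algorithm in the model that solves the general problem (2). The optimality of (4) is proved only for well-spread instances, and the constants have not been optimized. The results say nothing about fixed dimension, where all faces of the box can be examined at once. We leave open whether (13) holds in exact real arithmetic, since our proof uses the rounding errors.
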